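\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Negative Overlaps and Exact Exponents at the Positive-Overlap Transition of the SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agostini, Barra and De Sanctis showed that a random field of variance $y^2/N$ makes the mean overlap of the Sherrington-Kirkpatrick (SK) model positive at inverse temperature $\beta>1$. We determine how far this statement, and the expansion behind it, can be pushed. Throughout, $\beta>1$ and the limit $N\to\infty$ is taken first, at fixed $y$. At the cavity value $y=\beta$ the overlap is still negative with probability exactly $1/(2\beta)$. For large $y$ this probability decays only as $y^{-2/3}$, with a scaling function that does not depend on $\beta$, and no mixed $p$-spin perturbation of the same variance gives a faster decay. Every non-filled overlap monomial approaches its limit as $y^{-2(\lambda+1)/3}$, where $\lambda$ is the size of the smallest odd cut in its graph of replicas. Finally, the expansion of the mean overlap in powers of $y^2$ diverges factorially for every $y>0$, at a rate fixed by the Edwards-Anderson parameter. The proofs use the recent description of the zero-field model by Aronow and Lopatto and by Lopatto.
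\end{abstract}

\section{Introduction}

In zero field the overlap $q$ of two replicas of the SK model has a symmetric law. In a fixed non-zero field it is positive with probability tending to one \cite{tal,chen}. Agostini, Barra and De Sanctis \cite{abd} studied the passage between these two situations. They applied a Gaussian field of variance $x=y^2/N$ and found that, below the critical temperature, the mean of $q$ stays positive as $N\to\infty$. They did so for small $y$, and for $y=\beta$, where the field acts as one additional spin. Their main tool, which goes back to \cite{barra}, is a power series in $y^2$ whose coefficients are averages of ``filled'' overlap polynomials.

As they note, positivity of the mean is less than Talagrand's positivity principle, in which a suitable large perturbation makes the overlap itself essentially non-negative \cite{tal,pan07}. One may therefore ask how much negative overlap their field leaves behind, and whether their series can be summed to reach larger $y$. We answer both questions. For $\beta>1$, and with $N\to\infty$ before any limit in $y$ or $\beta$, we prove the following.
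\begin{enumerate}
\item The probability that $q<0$ equals $1/(2\beta)$ at $y=\beta$. Uniformly for $y\ge1$ and bounded $\beta$ it has the order
$$y^{-2/3}+(1+\tau y^2)^{-1/2},\qquad \tau=(\beta^2-1)/2$$
(Theorem \ref{lower}). At fixed $\beta$, a lower bound of order $y^{-2/3}$ holds for all mixed $p$-spin perturbations of variance $y^2$ (Corollary \ref{mixed}).
\item The series of \cite{abd} for the mean overlap has radius of convergence zero. We find the signs of its coefficients, and their size up to a power of the index (Theorem \ref{diverge}).
\item As $y\to\infty$ at fixed $\beta$, the negative overlaps live on the scale $y^{-2/3}$ and have a limit law described by a Burgers equation without parameters. Their Gibbs weight in a typical sample is exponentially small in $y^{2/3}$ (Theorem \ref{scaling}).
\item In the same limit, the exponent of each non-filled overlap monomial is determined by the smallest odd cut of its graph, and its amplitude is a sum over such cuts (Theorem \ref{cuts}).
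\end{enumerate}

We rely on two recent preprints. Aronow and Lopatto \cite{al} identified the limiting overlap array at every fixed field, and Lopatto \cite{lop} determined the structure of the zero-field Parisi measure. Combined with known computations on Ruelle cascades \cite{bs,arguin,pan,aj}, these results reduce our questions to a Parisi equation in which the measure belongs to the inverse temperature $\beta$ while the diffusion coefficient is $y$. Our contribution is the analysis of this equation for large and for small $y$, and its consequences for several replicas.

Fields of order $N^{-1/2}$ have been treated by replica methods in work on equilibrium avalanches \cite{yr,lmw}. They have also been studied in the spherical two-spin model \cite{baik,cw}, which has no replica symmetry breaking. Pei \cite{pei} analyses the SK Parisi measure in a small field $h$ that does not depend on $N$. There the overlap is positive, and its smallest value is of order $|h|^{2/3}$. To our knowledge, the exponents and the divergence proved here do not appear in these works.

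Section \ref{def} contains the definitions and the results we quote. The first two points are proved in Section \ref{main} and the last two in Section \ref{exp}. Section \ref{final} discusses what remains open.

\section{Model, notations, previous results}\label{def}

A configuration $\sigma\in\{-1,1\}^N$ has Boltzmann weight
$$
\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\frac{y}{\sqrt N}\sum_iJ_i\sigma_i\Big),
$$
where the $J_{ij}$ and $J_i$ are independent standard Gaussian variables. We write $\Omega_{N,y}$ for the product Gibbs measure on replicas $\sigma^1,\sigma^2,\dots$, and $\langle\cdot\rangle_{N,y}=\E\,\Omega_{N,y}(\cdot)$. The overlaps are $q_{ab}=N^{-1}\sum_i\sigma^a_i\sigma^b_i$, and $q=q_{12}$. We will see that the law of the array $(q_{ab})_{a<b}$ converges as $N\to\infty$. Probability and expectation under the limit are denoted by $\PP_y$ and $\langle\cdot\rangle_y$.

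We always assume $\beta>1$ and put $\tau=(\beta^2-1)/2$. The letter $Z$ denotes a standard Gaussian variable, and $c,C$ denote positive constants that may change from line to line.

\begin{definition}
An overlap monomial is a product $Q=\prod_{\{a,b\}\in E}q_{ab}$ over the edges of a loopless multigraph on $\{1,\dots,n\}$. As in \cite{abd}, it is {\bf filled} if all degrees are even. A {\bf cut} is an unordered partition $\{A,A^c\}$ of the vertices into two non-empty sets, and its size $|\partial A|$ is the number of edges between them. If $Q$ is not filled, $\lambda(Q)$ is the smallest odd size of a cut.
\end{definition}
Since $|\partial A|$ has the parity of the sum of the degrees in $A$, odd cuts exist exactly when $Q$ is not filled.

\subsection{Some useful results}

{\bf The Parisi equation.} Let $\nu$ be a probability measure on $[0,1]$, let $\alpha(s)=\nu([0,s])$, and let $y>0$. Define $u$ and $X$ by
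\begin{gather}
u_s+\frac{y^2}{2}\big(u_{zz}+\alpha(s)u_z^2\big)=0,\qquad u(1,z)=\log\cosh z,\label{pde}\\
dX_s=y^2\alpha(s)u_z(s,X_s)\,ds+y\,dW_s,\qquad X_0=0,\nonumber
\end{gather}
with $W$ a Brownian motion. Put
$$M_s=u_z(s,X_s),\qquad \chi_s=u_{zz}(s,X_s),\qquad \Gamma_y(s)=\E M_s^2 .$$
The following facts are standard; see \cite{ac} and \cite[Section 2]{lop}. The function $u$ is even in $z$, with $|u_z|<1$ and $0<u_{zz}\le1$. Its $z$-derivatives of each positive order are continuous, and bounded uniformly in $\nu$. By a rescaling of time the bounds are also uniform for bounded $y$. Both $u$ and $\Gamma_y$ depend continuously on $\nu$ in the uniform norm. For $s\ge\max\operatorname{supp}\nu$ we have $u_z=\tanh z$. Finally,
\begin{equation}\label{ito}
dM=y\chi\,dW,\qquad d\chi=-y^2\alpha\chi^2\,ds+y\,u_{zzz}\,dW .
\end{equation}
In particular $\Gamma_y$ is strictly increasing and $\Gamma_y(0)=0$.

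If the diffusion starts from $z$ at time $s$, then (\ref{ito}) gives
\begin{align*}
u_{zz}(s,z)&=\E\Big[1-M_1^2+y^2\int_s^1\alpha(r)\chi_r^2\,dr\Big],\\
1-u_z(s,z)^2&=\E\Big[1-M_1^2+y^2\int_s^1\chi_r^2\,dr\Big].
\end{align*}
Since $\alpha$ is non-decreasing and at most one, it follows that
\begin{equation}\label{tanh}
u_{zz}\ge\alpha(s)(1-u_z^2),\quad\text{and so}\quad u_z(s,z)\ge\tanh(\alpha(s)z)\ \text{ for }z\ge0 .
\end{equation}
At $s=z=0$ the first identity reads $u_{zz}(0,0)=1-\Gamma_y(1)+\int\alpha\,d\Gamma_y$, that is,
\begin{equation}\label{sumrule}
u_{zz}(0,0)=\int(1-\Gamma_y)\,d\nu .
\end{equation}

\medskip\noindent
{\bf Ruelle cascades.} Let $q_*=\max\operatorname{supp}\nu$. The cascade of $\nu$ is a random probability measure $G$ on the sphere $\|h\|^2=q_*$ of a Hilbert space. For independent samples $h^a$ from $G$, the array $R_{ab}=h^a\cdot h^b$, $a\ne b$, is ultrametric and its entries have law $\nu$. The law of the array depends continuously on $\nu$ \cite[Chapter 2]{pan}. Let $g$ be a centered Gaussian process with covariance $h\cdot h'$, independent of $G$. We use two classical properties.

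\smallskip\noindent
(R1) {\em Invariance} (\cite{bs,arguin}, \cite[Chapters 2 and 4]{pan}). Suppose that $\nu$ has finite support $0=s_0<\dots<s_r=q_*$. Then $G$ is carried by the leaves of a tree of depth $r$, the field $g$ is a sum of independent increments along the branches, and
\begin{equation}\label{rep}
\E\log G\big(\cosh(z+yg)\big)=u(0,z)-y^2(1-q_*)/2 .
\end{equation}
Multiply the weights by $\cosh(yg)$ and normalize them. After a relabeling of the tree, the new weights have the original law and are independent of the partial sums of $yg$ along the branches. These sums form a tree-indexed Markov chain with the transitions of $(X_{s_j})_{j\le r}$. The law of the weights is likewise preserved on multiplication by $e^{g'}$, if $g'$ is a centered Gaussian field with independent increments whose variances depend only on the depth.

\smallskip\noindent
(R2) {\em Fragmentation} (\cite{bs,pitman}). For $s<q_*$, let $\mathcal P(s)$ be the partition of $\{1,\dots,n\}$ in which $a\ne b$ share a block when $R_{ab}>s$. With $m=\alpha(s)$,
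\begin{equation}\label{eppf}
\PP\big(\mathcal P(s)=\{A_1,\dots,A_k\}\big)=\frac{(k-1)!}{(n-1)!}\,m^{k-1}\prod_{i=1}^k\prod_{j=1}^{|A_i|-1}(j-m).
\end{equation}
Given the partitions up to level $s$, the blocks of $\mathcal P(s)$ go on splitting independently, each with a law that depends only on $s$ and on its size.

\medskip\noindent
{\bf The zero-field model.} Let $\mu$ be the Parisi measure of the SK model at inverse temperature $\beta$ and zero field. From now on $\nu=\mu$ unless we say otherwise, so that $q_*$ is the Edwards-Anderson parameter.

\begin{proposition}[{\cite[Theorem 1.2]{al}}]\label{AL}
At $y=0$ the overlap array converges in law to $(\epsilon_a\epsilon_bR_{ab})$. Here $R$ is the cascade array of $\mu$, and the $\epsilon_a$ are independent fair signs, independent of $R$.
\end{proposition}

\begin{proposition}[{\cite[Theorems 1.1, 1.2, Lemmas 2.6, 6.2]{lop}}]\label{L}
The support of $\mu$ is $[0,q_*]$, with $0<q_*<1$. On $[0,q_*)$ the measure has a density $\rho_\beta\in C^\infty([0,q_*])$, and $\mu(\{q_*\})>\sqrt2-1$. For $y=\beta$ one has $\Gamma_\beta(s)=s$ on $[0,q_*]$, and
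\begin{equation}\label{quot}
\alpha(s)=\frac{\E\,u_{zzz}(s,X_s)^2}{2\,\E\chi_s^3},\qquad 0\le s<q_* .
\end{equation}
\end{proposition}

Differentiating $\Gamma_\beta(s)=s$ gives $\beta^2\E\chi_s^2=1$ on $[0,q_*]$ when $y=\beta$. With (\ref{sumrule}) this yields the known identity
\begin{equation}\label{mean}
\int s\,\mu(ds)=1-1/\beta .
\end{equation}
It is also known that $\rho:=\rho_\beta(0)$ is positive; see \cite{pei} and the references there. We need a version of this fact that is uniform down to the critical point.

\begin{lemma}\label{linear}
For $1<\beta\le\beta_0$, with constants depending only on $\beta_0$,
$$c\tau\le q_*\le C\tau,\qquad cs\le\alpha(s)\le Cs\quad(0\le s<q_*).$$
\end{lemma}
{\bf Proof} The first claim follows from (\ref{mean}) and the bound on the atom. For the second take $y=\beta$. By Jensen's inequality $\beta^{-3}\le\E\chi_s^3\le1$. Since $u_{zzz}$ is odd, $|u_{zzz}(s,z)|\le C|z|$. Also $\E X_s^2\le Cs$, so (\ref{quot}) gives the upper bound.

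Now start $X$ from $z\in(0,1]$ at time $s$. By It\^o's formula,
$$u_{zzz}(r,X_r)\exp\Big(3\beta^2\int_s^r\alpha\chi\Big)$$
is a bounded martingale, and it vanishes when $X_r=0$. Stopping it at the first zero of $X$, we get
$$-u_{zzz}(s,z)\ge\E\big[2\tanh X_1\cosh^{-2}X_1;\ X>0\text{ on }[s,1]\big].$$
Let $\zeta_r=z+\beta(W_r-W_s)$. If $\zeta$ stays in $(0,2)$, then $\zeta_r\le X_r\le2+\beta^2$, and the integrand is at least $c\sin(\pi\zeta_1/2)$. This sine is a Dirichlet eigenfunction on $(0,2)$, so
$$-u_{zzz}(s,z)\ge c\,e^{-\pi^2\beta^2/8}\sin(\pi z/2)\ge cz .$$
For the diffusion started from the origin at time zero, the drift is bounded. Girsanov's theorem and the Cauchy-Schwarz inequality therefore give $\PP(\sqrt s/2\le|X_s|\le\sqrt s)\ge c$. Hence the numerator in (\ref{quot}) is at least $cs$. $\Box$

\section{Limits of the positive-overlap transition}\label{main}

\subsection{The external field and the law of the overlap}

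A field of variance $y^2/N$ changes only the law of the signs in Proposition \ref{AL}. The proof combines (R1) with the continuity of cavity averages, for which see also \cite{arch,pan}.

\begin{proposition}\label{law}
For every $y>0$ the overlap array converges in law to an array $(\epsilon_a\epsilon_bR_{ab})$, where $R$ is the cascade array of $\mu$ and the signs satisfy
\begin{equation}\label{signs}
\E[\epsilon_a\epsilon_b\mid R]=\Gamma_y(R_{ab}),\qquad a\neq b.
\end{equation}
In particular, for bounded Borel $\varphi$,
\begin{equation}\label{neg}
\big\langle\varphi(|q|)\one_{q<0}\big\rangle_y=\frac12\int\varphi(s)\big(1-\Gamma_y(s)\big)\,\mu(ds).
\end{equation}
Moreover $\Omega_{N,y}(q<0)$ converges in law to $\Pi_y=1/(2\cosh^2\Lambda)$, where the random variable $\Lambda$ satisfies $\E\tanh(z+\Lambda)=u_z(0,z)$ for all $z$.
\end{proposition}
{\bf Proof} We compare two models. In the first, replicas are drawn from $\Omega_{N,0}$ and feel the fields $g_a=N^{-1/2}\sum_iJ_i\sigma_i^a$. In the second, a replica consists of a sample $h^a$ from $G$, a fair sign $\epsilon_a$ and a standard Gaussian variable $\eta_a$, all independent. There we put
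$$q_{ab}=\epsilon_a\epsilon_bR_{ab},\qquad g_a=\epsilon_ag(h^a)+\sqrt{1-q_*}\,\eta_a .$$
In both models, given the overlaps, the $g_a$ are centered Gaussian with variances one and covariances $q_{ab}$.

Let $\phi$ be a continuous function of the overlaps of $n$ replicas. Its average in the field is
$$\E\big[\phi\,e^{y(g_1+\dots+g_n)}\mathcal Z^{-n}\big],$$
where $\mathcal Z$ is the zero-field Gibbs average of $e^{yg_1}$. Replace $\mathcal Z$ by $\mathcal Z_K=K^{-1}\sum_{a=n+1}^{n+K}e^{yg_a}$. We have $\E(\mathcal Z-\mathcal Z_K)^2\le e^{2y^2}/K$. By Jensen's inequality, $\E\mathcal Z^{-p}$ and $\E\mathcal Z_K^{-p}$ are at most $e^{p^2y^2/2}$ for every $p>0$. So, by H\"older's inequality, the replacement costs $O(K^{-1/2})$, uniformly in the model. What remains is the mean of a continuous function of finitely many zero-field overlaps. By Proposition \ref{AL}, the averages of the first model converge to those of the second.

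The same argument shows that the averages of continuous functions of $(R,\epsilon)$ in the second model, and the left side of (\ref{rep}), are continuous in $\nu$. It is therefore enough to identify the law of $R$ and to prove (\ref{signs}) when $\nu$ is as in (R1).

Summing over $\epsilon$ and $\eta$ multiplies the weight of $h$ by a constant times $\cosh(yg(h))$. By (R1) the law of $R$ is unchanged. Given the field and the $h^a$, the signs are independent with means $\tanh(yg(h^a))$. Again by (R1), given $R$, the variables $yg(h^a)$ and $yg(h^b)$ are the values at time $q_*$ of two copies of $X$ that agree until time $R_{ab}$ and then move independently. Since $M$ is a martingale and $M_{q_*}=\tanh X_{q_*}$, we obtain (\ref{signs}).

For the last claim put $\Lambda=\frac12\log\big(G(e^{yg})/G(e^{-yg})\big)$. In the field, the two values of $\epsilon$ have Gibbs weights $e^{\pm\Lambda}/(2\cosh\Lambda)$, so two signs differ with Gibbs probability $\Pi_y$. The $k$-th moment of $\Omega_{N,y}(q<0)$ is the probability that $k$ disjoint pairs have negative overlaps. It converges to $\E\Pi_y^k$ because $\mu(\{0\})=0$. Finally, differentiating (\ref{rep}) in $z$ gives $\E\tanh(z+\Lambda)=u_z(0,z)$. $\Box$

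\medskip
Thus $\langle q\rangle_y=\int s\,\Gamma_y(s)\,\mu(ds)>0$ for all $y>0$. At $y=\beta$ this equals $\langle q^2\rangle_0$, as found in \cite{abd}.

\subsection{Lower bound for the probability of a negative overlap}

For any $\nu$ put $I(s)=\frac12\int_0^s\alpha(r)^2\,dr$.

\begin{theorem}\label{lower}
Let $\beta>1$.

\noindent(i) At $y=\beta$ we have $\PP_y(q<0)=1/(2\beta)$.

\noindent(ii) For $\beta\le\beta_0$ and $y\ge1$, with constants depending only on $\beta_0$,
$$c\le\frac{\PP_y(q<0)}{y^{-2/3}+(1+\tau y^2)^{-1/2}}\le C .$$

\noindent(iii) For $0<s<q_*$ we have $\displaystyle\lim_{y\to\infty}y^{-2}\log\PP_y(q\le-s)=-I(s)$.
\end{theorem}
Near the critical point there are therefore two crossovers. The probability starts to fall at $y^2\approx\tau^{-1}$, and it falls as $1/y$ until $y^2\approx\tau^{-3}$. The slower law $y^{-2/3}$ then takes over.

The proof rests on the next estimate. Its idea is that the final sign of a replica is undecided as long as $X$ can return to the origin.

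\begin{lemma}\label{sign}
Let $\nu$ be arbitrary, $0<s<s'\le1$ and $p=\pi^{-1}\arccos\sqrt{s/s'}$. Then
$$p\,\exp\Big(-y^2I(s')-y\sqrt{2I(s')/p}\Big)\le1-\Gamma_y(s)\le e^{-y^2I(s)} .$$
\end{lemma}
{\bf Proof} By (\ref{ito}) and (\ref{tanh}), the drift of $\sqrt{1-M^2}$ is
$$-\tfrac12y^2\chi^2(1-M^2)^{-3/2}\le-\tfrac12y^2\alpha^2\sqrt{1-M^2}.$$
So $e^{y^2I(s)}\sqrt{1-M_s^2}$ is a non-negative local supermartingale starting from one. As $1-M^2\le\sqrt{1-M^2}$, the upper bound follows.

For the lower bound, introduce the Brownian motion $B_r=\int_0^r\operatorname{sgn}(X)\,dW$ and put $V_r=B_r+y\int_0^r\alpha$. Tanaka's formula reads
$$d|X|=y\,dB+y^2\alpha|M|\,dr+d\mathcal L,$$
where $\mathcal L$ is the local time at zero. If $\gamma(r)$ is the last zero of $X$ in $[0,r]$, it follows that
\begin{equation}\label{path}
y\max_{r'\le r}(B_r-B_{r'})\le|X_r|\le y\,(V_r-V_{\gamma(r)}).
\end{equation}
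Hence $X$ has a zero in $[s,s']$ on the event $F=\{V_{s'}\le\min_{[0,s]}V\}$. Let $\theta$ be the first zero of $X$ from time $s$ on. Since $M$ vanishes with $X$, optional stopping gives
$$\Gamma_y(s)\le\E|M_s|\le\E|M_{\theta\wedge s'}|\le\PP(\theta>s')\le1-\PP(F).$$

Let $\E^0$ refer to the law under which $V$ has no drift. Under this law $V_s-\min_{[0,s]}V$ is distributed as $\sqrt s\,|Z|$. So $F$ has probability $\PP(\sqrt{s'-s}\,Z'\ge\sqrt s\,|Z|)=p$, where $Z'$ is an independent copy of $Z$. The Cameron-Martin formula and Jensen's inequality give
$$\PP(F)\ge p\,\exp\Big(-y^2I(s')+y\,\E^0\Big[\int_0^{s'}\alpha\,dV\,\Big|\,F\Big]\Big).$$
By the Cauchy-Schwarz inequality the conditional mean is at least $-\sqrt{2I(s')/p}$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{lower}} Part (i) follows from (\ref{neg}), (\ref{mean}) and $\Gamma_\beta(s)=s$.

In (ii) we may replace $\tau$ by $q_*$, by Lemma \ref{linear}. By Lemmas \ref{linear} and \ref{sign}, the interval $[0,q_*)$ contributes to (\ref{neg}) at most $C\int_0^\infty e^{-cy^2s^3}ds\le Cy^{-2/3}$. For the atom, the first inequality in (\ref{path}) gives
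$$1-\Gamma_y(q_*)=\E\cosh^{-2}X_{q_*}\le\E\cosh^{-2}(y\sqrt{q_*}Z)\le C(1+q_*y^2)^{-1/2}.$$
This proves the upper bound.

For the lower bound suppose first that $q_*\ge2y^{-2/3}$, so that $(1+q_*y^2)^{-1/2}\le y^{-2/3}$. Use Lemma \ref{sign} with $s=y^{-2/3}$ and $s'=2s$. Then $p=1/4$ and $y^2I(s')\le C$, whence
$$2\,\PP_y(q<0)\ge\alpha(s)\big(1-\Gamma_y(s)\big)\ge cy^{-2/3}.$$

Suppose next that $q_*<2y^{-2/3}$, so that $y^{-2/3}\le\sqrt3\,(1+q_*y^2)^{-1/2}$. On $[0,q_*)$ the drift of $V$ is at most $Cyq_*\le b/\sqrt{q_*}$, with $b=b(\beta_0)$. By (\ref{path}) and time reversal, $|X_{q_*}|$ is stochastically smaller than $y\sqrt{q_*}\,\max_{r\le1}(B_r+br)$. If $\Phi$ is the normal distribution function, this maximum has distribution function $\Phi(\delta-b)-e^{2b\delta}\Phi(-\delta-b)$, whose derivative at $\delta=0$ is positive. Hence
$$1-\Gamma_y(q_*)\ge c\,\PP(|X_{q_*}|\le1)\ge c(1+q_*y^2)^{-1/2}.$$
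The atom has mass at least $\sqrt2-1$, and (ii) follows.

For (iii) let $s<s_1<s_2<q_*$. By (\ref{neg}),
$$\mu([s,s_1])\big(1-\Gamma_y(s_1)\big)\le2\,\PP_y(q\le-s)\le1-\Gamma_y(s),$$
and $\mu([s,s_1])>0$. Apply Lemma \ref{sign} on both sides, using the pair $s_1<s_2$ on the left. Then let $y\to\infty$ and $s_2\downarrow s$. $\Box$

\medskip
The positivity principle is usually enforced by a perturbation that contains $p$-spin terms of all orders \cite{tal,pan07}. These terms cannot improve the exponent.

\begin{corollary}\label{mixed}
Let $\beta>1$, $y\ge1$, and $\xi(q)=\sum_{p\ge1}b_pq^p$ with $b_p\ge0$ and $\xi(1)=1$. Replace the field term by a centered Gaussian process with covariance $y^2\xi(q_{12})$, independent of the couplings. Then the limit as $N\to\infty$ of the averaged probability that $q<0$ is at least $cy^{-2/3}$, where $c$ depends only on $\beta$.
\end{corollary}
{\bf Proof} Let $\xi_0$ and $\xi_1$ be the even and odd parts of $\xi$. Repeat the proof of Proposition \ref{law} with covariances $\xi(q_{ab})$. On the cascade the perturbation is $yg^0(h)+y\epsilon g^1(h)$, where $g^0,g^1$ are independent with covariances $\xi_0(R),\xi_1(R)$. By (R1) the first term does not change the law of the weights. If $\xi_1=0$, the signs remain fair and the probability is $1/2$.

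Otherwise $g^1$ is the linear field of the cascade of $\nu$, the image of $\mu$ under $\xi_1$. The probability is then $\frac12\int(1-\Gamma_y)\,d\nu$, with $\Gamma_y$ computed from $\nu$. Put $s=q_*y^{-2/3}/2$ and apply Lemma \ref{sign} to $\nu$ at the points $\xi_1(s)<\xi_1(2s)$. Since $2\xi_1(s)\le\xi_1(2s)\le2s$, we have $p\ge1/4$ and
$$y^2I(\xi_1(2s))\le y^2s\,\mu([0,2s))^2\le C .$$
So the probability is at least $c\,\mu([0,s])\ge cy^{-2/3}$. $\Box$

\subsection{The expansion and its divergence}

Put $t=y^2$. For a function $\phi$ of the overlaps of $n$ replicas, Gaussian integration by parts gives the streaming equation used in \cite{abd},
$$\partial_t\langle\phi\rangle_{N,\sqrt t}=\Big\langle\phi\,\Big(\sum_{a<b\le n}q_{ab}-n\sum_{a\le n}q_{a,n+1}+\frac{n(n+1)}2q_{n+1,n+2}\Big)\Big\rangle_{N,\sqrt t}.$$
By iteration, $\partial_t^k\langle q\rangle_{N,\sqrt t}=\langle P_k\rangle_{N,\sqrt t}$ for overlap polynomials $P_k$ that do not depend on $N$. These averages are bounded uniformly in $N$ and $t$. So $f(t)=\langle q\rangle_{\sqrt t}$ is smooth on $[0,\infty)$, with Taylor coefficients $f_k=\langle P_k\rangle_0/k!$. Only filled monomials contribute to them. This is the series of \cite{abd}:
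$$\sum_{k\ge1}f_ky^{2k}=\langle q_{12}^2\rangle_0\,y^2-2\langle q_{12}q_{23}q_{13}\rangle_0\,y^4+\cdots$$

\begin{theorem}\label{diverge}
There are absolute constants $c,C>0$ such that, for all $\beta>1$ and $k\ge1$,
$$c\,k^{-1/10}\le\frac{(-1)^{k-1}f_k}{k!\,(8/\pi^2)^k\,q_*^{k+1}}\le C\,k^{1/2}.$$
In particular the series diverges for every $y>0$.
\end{theorem}
The monomials in $P_k$ have both signs, and the difficulty is to exclude cancellations. For formal power series write $\phi\succeq\phi'$ if all coefficients of $\phi-\phi'$ are non-negative. For a series $\phi$ without constant term put
$$\Psi_m(\phi)=(1-e^{-m\phi})/m,\qquad\Psi_0(\phi)=\phi .$$

\begin{lemma}\label{series}
(a) If $0\le m'\le m$ and $\Psi_m(\phi)\succeq0$, then $\Psi_{m'}(\phi)\succeq\Psi_m(\phi)$.

\noindent(b) Let $\phi_*=-\log\cos z$. For $k\ge1$ the coefficients of $z^{2k}$ satisfy
$$[z^{2k}]\Psi_{3/5}(\phi_*)\ge c\,k^{-8/5}(2/\pi)^{2k},\qquad[z^{2k}]\phi_*\le C\,k^{-1}(2/\pi)^{2k}.$$
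\end{lemma}
{\bf Proof} (a) We may assume $m>0$. With $w=\Psi_m(\phi)$ we have
$$\Psi_{m'}(\phi)=\big(1-(1-mw)^{m'/m}\big)/m',$$
read as $-m^{-1}\log(1-mw)$ if $m'=0$. This is $w$ plus a series in $w$ with non-negative coefficients.

(b) The derivative $\kappa=\sin z\,\cos^{m-1}z$ of $\Psi_m(\phi_*)$ satisfies
$$\kappa''=\big(2-3m+(1-m)(2-m)\tan^2z\big)\kappa,\qquad\kappa(0)=0,\quad\kappa'(0)=1 .$$
Take $m=3/5$, so that $2-3m>0$. Since $\tan^2z\succeq0$, induction shows that every odd coefficient of $\kappa$ is strictly positive.

It remains to find the asymptotics. With $\zeta=(2z/\pi)^2$ we have
$$\cos z=(1-\zeta)\prod_{j\ge1}\big(1-\zeta/(2j+1)^2\big),$$
and the product has no zero in $|\zeta|<9$. By Darboux's theorem, $[\zeta^k](1-\cos^{3/5}z)$ is asymptotic to a positive multiple of $k^{-8/5}$. The product formula also gives $[\zeta^k]\phi_*=k^{-1}\sum_{j\ge0}(2j+1)^{-2k}\le2/k$. $\Box$

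\medskip\noindent
{\bf Proof of Theorem \ref{diverge}} Approximate $\mu$ by measures $\nu$ with support $0=s_0<\dots<s_r=q_*$ and with the same atom at $q_*$. By Proposition \ref{L}, the numbers $m_j=\nu([0,s_j])$ satisfy
$$0<m_0<\dots<m_{r-1}<2-\sqrt2<3/5 .$$
The streaming equation also holds in the cascade model of Proposition \ref{law}, and $\langle P_k\rangle_0$ is continuous in $\nu$. So it suffices to prove the bounds for such $\nu$.

Put $\Delta_j=s_{j+1}-s_j$ and $\psi_r(t,z)=\log\cosh z$, and define $\psi_j$ by the Cole-Hopf recursion
$$e^{m_j\psi_j(t,z)}=\E\,e^{m_j\psi_{j+1}(t,\,z+\sqrt{t\Delta_j}Z)} .$$
By (\ref{rep}), $\psi_0(t,0)=\E\log G(\cosh(\sqrt t\,g))$. Integration by parts gives
\begin{equation}\label{fpsi}
f(t)=q_*-2\,\partial_t\psi_0(t,0).
\end{equation}
By induction each $\psi_j$ is smooth for $t\ge0$, and its derivatives of positive order are bounded for bounded $t$. Hence the Taylor series at $(0,0)$ obey the same recursion, with the Gaussian average replaced by the formal operator $\mathcal H_{\Delta_j}$, where $\mathcal H_\Delta=\exp(\frac12t\Delta\partial_z^2)$.

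These series are even in $z$ and have no constant term. Define the real series $\phi_j(t,z)=-\psi_j(-t,iz)$. The substitution leaves $t\partial_z^2$ unchanged, so
$$\phi_r=\phi_*,\qquad\Psi_{m_j}(\phi_j)=\mathcal H_{\Delta_j}\Psi_{m_j}(\phi_{j+1}).$$
The operators $\mathcal H_\Delta$ preserve $\succeq$. Lemma \ref{series} and downward induction on $j$ therefore give $\Psi_{m_j}(\phi_{j+1})\succeq0$ and
\begin{equation}\label{below}
\phi_j\succeq\Psi_{m_j}(\phi_j)\succeq\mathcal H_{q_*-s_j}\Psi_{3/5}(\phi_*)\succeq0,\qquad j<r.
\end{equation}

For a bound in the other direction, define $\phi^\delta$ by $\Psi_{m_j}(\phi^\delta)=\mathcal H_\delta\Psi_{m_j}(\phi_{j+1})$, for $0\le\delta\le\Delta_j$. Its coefficients are polynomials in $\delta$, and $\phi^\delta\succeq0$ by Lemma \ref{series}(a). Since $\partial_\delta\phi^\delta=\frac t2\big(\phi^\delta_{zz}-m_j(\phi_z^\delta)^2\big)$, we have
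$$\partial_\delta\big(\mathcal H_{\Delta_j-\delta}\,\phi^\delta\big)=-\frac{tm_j}2\,\mathcal H_{\Delta_j-\delta}\big((\phi^\delta_z)^2\big)\preceq0 .$$
Thus $\phi_j\preceq\mathcal H_{\Delta_j}\phi_{j+1}$, and so $\phi_0\preceq\mathcal H_{q_*}\phi_*$. Together with (\ref{below}), this shows that $d_k=[t^k]\phi_0(t,0)$ satisfies
$$[z^{2k}]\Psi_{3/5}(\phi_*)\le\frac{d_k}{(2k-1)!!\,q_*^k}\le[z^{2k}]\phi_* .$$
By (\ref{fpsi}), $(-1)^{k-1}f_k=2(k+1)d_{k+1}$ for $k\ge1$. The theorem now follows from Lemma \ref{series}(b), because $(2k+1)!!$ has the order of $2^kk!\sqrt k$. $\Box$

\medskip
The small-$y$ positivity theorem of \cite{abd} needs only Taylor's formula and is not affected. At $y=\beta$ the series can still be read as an asymptotic expansion for $\tau\to0$, but it does not converge at any fixed $\beta>1$.

\section{Critical indices}\label{exp}

In this section $\beta>1$ is fixed and $y\to\infty$. Recall that $\rho=\rho_\beta(0)>0$. The scales of the overlap and of the effective field will be
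$$\ell=(\rho y)^{-2/3},\qquad L=y\sqrt\ell=\frac1{\rho\ell}=\rho^{-1/3}y^{2/3}.$$

\subsection{The first index and the scaling function}

Let $a(t)$ be continuous for $t\ge0$ and positive for $t>0$. We call $v(t,z)$ an {\em admissible solution} with coefficient $a$ if it is a classical solution of
\begin{equation}\label{burgers}
v_t+\tfrac12v_{zz}+a(t)\,v\,v_z=0
\end{equation}
with the following properties. It is odd in $z$, all its $z$-derivatives are continuous and bounded on compact time intervals, and
$$\tanh(a(t)z)\le v(t,z)\le1\qquad(z\ge0).$$

\begin{theorem}\label{scaling}
There is exactly one admissible solution $v$ on $[0,\infty)\times\mathbb R$ with $a(t)=t$. Let $dY_t=t\,v(t,Y_t)\,dt+dW_t$ with $Y_0=0$, and put
$$D(t)=1-\E\,v(t,Y_t)^2,\qquad\kappa_j=\int_0^\infty t^jD(t)\,dt .$$
Then $0<D(t)\le e^{-t^3/6}$. For every $\beta>1$ the following hold as $y\to\infty$.

\noindent(i) For every Borel function $\varphi$ bounded in modulus by a polynomial,
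$$\frac1{\rho\ell}\big\langle\varphi(|q|/\ell)\one_{q<0}\big\rangle_y\longrightarrow\frac12\int_0^\infty\varphi(t)D(t)\,dt .$$
In particular,
$$\PP_y(q<0)\sim\frac{\kappa_0}2\,\rho^{1/3}y^{-2/3},\qquad 1-\frac1\beta-\langle q\rangle_y\sim\kappa_1\,\rho^{-1/3}y^{-4/3}.$$

\noindent(ii) The variable $-L^{-1}\log\Pi_y$ converges in law to $2|\Xi|$, where $\Xi$ has the density $\frac12v_z(0,\cdot)$.
\end{theorem}
By (ii), the Gibbs weight of negative overlaps in a typical sample is far below its mean. The power law in (i) comes from rare samples.

By (\ref{pde}) and (\ref{tanh}), the function $v^y(t,z)=u_z(\ell t,Lz)$ is an admissible solution for $t<q_*/\ell$. Its coefficient is
$$a_y(t)=L\,\alpha(\ell t),$$
which tends to $t$ uniformly on bounded intervals. The terminal time recedes to infinity, and we must show that the terminal data are forgotten.

\begin{lemma}\label{conv}
There is a unique admissible solution $v$ on $[0,\infty)\times\mathbb R$ with $a(t)=t$. As $y\to\infty$, $v^y\to v$ together with all $z$-derivatives, uniformly on $[0,T_0]\times\mathbb R$ for each $T_0$.
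\end{lemma}
{\bf Proof} All norms are supremum norms. We first show that each $z$-derivative of an admissible solution is bounded on $[0,T_0]$ in terms only of its order and of $\bar a=\max_{[0,T_0+1]}a$.

We argue by induction, starting from $|v|\le1$. The function $w=\partial_z^kv$ solves $w_t+\frac12w_{zz}+avw_z=F$, where $F$ is $a$ times a polynomial in the derivatives of order at most $k$. Let $S$ be the supremum of $\sqrt{t_1-t}\,\|w_z(t,\cdot)\|$ over $t_1-\delta\le t<t_1$, which is finite. The gradient of the heat semigroup at time $r$ has norm at most $r^{-1/2}$. So Duhamel's formula gives
$$S\le\|w\|+\pi\bar a\sqrt\delta\,S+2\delta\|F\| .$$
Choosing $\delta\le2^{-k-1}$ with $\pi\bar a\sqrt\delta\le1/2$, we bound $w_z$ on a time interval shorter by $\delta$. This completes the induction.

Next let $v_1,v_2$ be admissible on $[0,T]$, with coefficients $a_1,a_2$, and put
$$U_i(t,z)=\int_0^zv_i(t,z')\,dz'+\frac12\int_t^T\partial_zv_i(r,0)\,dr .$$
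Then $\partial_tU_i+\frac12\partial_z^2U_i+\frac12a_iv_i^2=0$. By admissibility,
$$|z|-\frac{\log2}{a_i(T)}\le U_i(T,z)\le|z| .$$
The difference $U=U_1-U_2$ solves
$$U_t+\tfrac12U_{zz}+\tfrac12a_1(v_1+v_2)U_z=\tfrac12(a_2-a_1)v_2^2 .$$
Applying It\^o's formula along the diffusion with drift $\frac12a_1(v_1+v_2)$, we obtain for $t\le T$
\begin{equation}\label{stab}
\|U(t,\cdot)\|\le\frac{\log2}{\min(a_1(T),a_2(T))}+\frac12\int_0^T|a_1-a_2| .
\end{equation}

Use this for $v^y$ and $v^{y'}$. The right side tends to zero if first $y,y'\to\infty$ and then $T\to\infty$. On $[0,T_0]$ the $z$-derivatives of $U$ are bounded uniformly for large $y,y'$, independently of $T$. Now apply the interpolation inequality
$$\|\partial_z^kU\|\le C_k\|U\|^{1/(k+1)}\|\partial_z^{k+1}U\|^{k/(k+1)} .$$
It shows that $v^y$ and each of its $z$-derivatives is uniformly Cauchy on $[0,T_0]\times\mathbb R$. The limit satisfies (\ref{burgers}) in integrated form, hence classically, and is admissible. Uniqueness follows from the same two inequalities with $a_1(t)=a_2(t)=t$ and $T\to\infty$. $\Box$

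\medskip\noindent
{\bf Proof of Theorem \ref{scaling}} The process $X_{\ell t}/L$ has diffusion coefficient one and drift $a_yv^y$. By Lemma \ref{conv} and Gronwall's inequality,
\begin{equation}\label{D}
1-\Gamma_y(\ell t)\longrightarrow D(t)\quad\text{uniformly on bounded intervals.}
\end{equation}
Also $y^2I(\ell t)=\frac12\int_0^ta_y^2\to t^3/6$. So Lemma \ref{sign} gives $0<D(t)\le e^{-t^3/6}$.

By (\ref{neg}), the quantity in (i) equals
$$\frac12\int_0^{q_*/\ell}\varphi(t)\big(1-\Gamma_y(\ell t)\big)\frac{\rho_\beta(\ell t)}{\rho}\,dt$$
plus the contribution of the atom. Lemmas \ref{linear} and \ref{sign} give $1-\Gamma_y(\ell t)\le e^{-ct^3}$ for $\ell t\le q_*$. Hence the atom is negligible, and dominated convergence proves the limit. For the two special cases take $\varphi=1$ and $\varphi(t)=t$, and use (\ref{mean}).

For (ii), start $Y$ from $z$. Then $v(0,z)=\E\,v(1,Y_1)$, the drift is bounded by one up to time one, and $v(1,z')\ge\tanh z'$ for $z'\ge0$. So $v(0,z)\to\pm1$ as $z\to\pm\infty$. As a limit of increasing functions, $\frac12(1+v(0,\cdot))$ is thus the distribution function of a variable $\Xi$.

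Let $\eta$ be independent of $\Lambda$, with distribution function $\frac12(1+\tanh)$. By Proposition \ref{law}, $\frac12(1+v^y(0,\cdot))$ is the distribution function of $(\eta-\Lambda)/L$. Therefore $-\Lambda/L\to\Xi$ in law. Since $-\log\Pi_y$ differs from $2|\Lambda|$ by at most $\log2$, (ii) follows. $\Box$

\subsection{The indices of all correlation functions}

By Proposition \ref{law}, $\langle|Q|\rangle_y=\langle|Q|\rangle_0$ for every monomial $Q$. A filled monomial equals its modulus under $\PP_y$, so its average does not depend on $y$. For the other monomials, let $Q_A$ be the product over the edges with both ends in $A$; an empty product equals one.

\begin{theorem}\label{cuts}
Let $\beta>1$, let $Q$ be a non-filled monomial in $n$ replicas, and let $\lambda=\lambda(Q)$. Then, as $y\to\infty$,
$$\langle|Q|\rangle_0-\langle Q\rangle_y\ \sim\ \kappa_\lambda\,C_Q\,\rho\,(\rho y)^{-2(\lambda+1)/3},$$
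where
$$C_Q=\sum_{\{A,A^c\}:\,|\partial A|=\lambda}w_A\,\langle|Q_A|\rangle_0\,\langle|Q_{A^c}|\rangle_0>0,\qquad w_A=\frac{(|A|-1)!\,(|A^c|-1)!}{(n-1)!}.$$
\end{theorem}
{\bf Proof} Let $F_A$ be the event that the signs $\epsilon_a$ take one value on $A$ and the opposite value on $A^c$. Up to a null set, $Q<0$ exactly when $F_A$ occurs for some odd cut. These events are disjoint, so
\begin{equation}\label{sum}
\langle|Q|\rangle_0-\langle Q\rangle_y=2\sum_{\{A,A^c\}:\,|\partial A|\text{ odd}}\big\langle|Q|\one_{F_A}\big\rangle_y .
\end{equation}
Fix a cut of size $k$ and put $S=\max_{a\in A,\,b\notin A}R_{ab}$. On $F_A$,
\begin{equation}\label{crude}
|Q|\le S^k\le\sum_{a\in A,\,b\notin A}|q_{ab}|^k\one_{q_{ab}<0}.
\end{equation}
By Theorem \ref{scaling}(i) the cut contributes $O(\ell^{k+1})$. So only $k=\lambda$ matters. For such a cut we compute the limit of $\langle|Q|\one_{F_A}\rangle_y/(\rho\ell^{\lambda+1})$. We fix $K>0$, which will tend to infinity after $y$, and make three reductions.

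First, by the argument for (\ref{crude}), the event $S>K\ell$ contributes at most $n^2\int_K^\infty t^\lambda D(t)\,dt+o(1)$ to this ratio.

Second, if $S\le K\ell$, then $|Q|\le(K\ell)^\lambda$ and $\mathcal P(K\ell)$ refines $\{A,A^c\}$. By (\ref{eppf}), this partition has three or more blocks with probability $O(\ell^2)$. At a cost $o(1)$ in the ratio we may therefore restrict to the event
$$\mathcal E=\big\{\mathcal P(K\ell)=\{A,A^c\}\big\},$$
which has probability at most $CK\ell$. On $\mathcal E$, ultrametricity forces $R_{ab}=S$ for all $a\in A$ and $b\notin A$. Hence $|Q|=S^\lambda|Q_A||Q_{A^c}|$ there.

Third, condition on an array $R$ in $\mathcal E$ and use (\ref{signs}). Two signs in the same block differ with probability at most $1-\Gamma_y(K\ell)$. Two signs in different blocks differ with probability $\frac12(1-\Gamma_y(S))$. So
$$\Big|\PP_y(F_A\mid R)-\tfrac12\big(1-\Gamma_y(S)\big)\Big|\le n^2\big(1-\Gamma_y(K\ell)\big).$$
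The resulting error in the ratio is at most $CK^{\lambda+1}D(K)+o(1)$.

All these errors vanish in the iterated limit. We are left with
\begin{equation}\label{last}
\frac1{2\rho\ell}\,\E\Big[(S/\ell)^\lambda\big(1-\Gamma_y(S)\big)\,|Q_A|\,|Q_{A^c}|\,;\ \mathcal E\Big],
\end{equation}
which involves only the cascade array.

On $\mathcal E$ the variable $S$ is determined by the partitions up to level $K\ell$. Given these partitions, by (R2), the arrays inside $A$ and $A^c$ are independent. Each is a cascade array conditioned to form a single block at level $K\ell$, and by (\ref{eppf}) that condition has probability tending to one. So the conditional mean of $|Q_A||Q_{A^c}|$ is a constant, which tends to $\langle|Q_A|\rangle_0\langle|Q_{A^c}|\rangle_0$.

It remains to find the law of $S$. For $0<t\le K$, the events $\mathcal E\cap\{S\le t\ell\}$ and $\{\mathcal P(t\ell)=\{A,A^c\}\}$ differ only where $\mathcal P(K\ell)$ has at least three blocks. By (\ref{eppf}),
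$$\PP\big(\mathcal E,\ S\le t\ell\big)=w_A\,\alpha(t\ell)+O(\ell^2)=\rho\ell\,\big(w_At+o(1)\big).$$
Together with (\ref{D}), this shows that (\ref{last}) converges to
$$\tfrac12\,w_A\,\langle|Q_A|\rangle_0\,\langle|Q_{A^c}|\rangle_0\int_0^Kt^\lambda D(t)\,dt .$$
Letting $K\to\infty$ and substituting in (\ref{sum}) gives the asymptotic formula. Finally $C_Q>0$, because $R_{ab}>0$ almost surely. $\Box$

\medskip
In \cite{abd} a monomial is called fillable if one more overlap makes it filled. The exponent does not follow this distinction. The fillable monomial $q_{12}q_{23}$ and the unfillable $q_{12}q_{34}$ both have exponent $4/3$. The fillable $q_{12}^3$ and the unfillable $\prod_{a<b\le4}q_{ab}$ both have exponent $8/3$.

The amplitudes admit a check. For $q_{12}q_{23}$ and $q_{12}q_{34}$ the theorem gives $C_Q=1-1/\beta$ and $C_Q=\frac43(1-1/\beta)$. The terms of order $y^{-4/3}$ therefore cancel in $\langle q_{12}^2-4q_{12}q_{23}+3q_{12}q_{34}\rangle_y$. They must, since this is the derivative in $y^2$ of the bounded function $\langle q\rangle_y$.

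\section{Conclusions and Outlook}\label{final}

For $\beta>1$, the positivity of the mean overlap found in \cite{abd} cannot be improved to positivity of the overlap at any finite $y$. The defect is $1/(2\beta)$ at the cavity field, and it decays as $y^{-2/3}$. The exponent comes from the linear growth of $\mu([0,s])$ near zero. For a single pair of opposite states, that is for $\nu=\delta_{q_*}$, formula (\ref{neg}) would give the order $1/y$. The series in filled polynomials is instead governed by the top of the support of $\mu$, which sets its rate of divergence.

All our statements take $N\to\infty$ first. Comparing $\ell\approx(Nx)^{-1/3}$ with the gap of order $x^{1/3}$ opened by a fixed field of strength $\sqrt x$ \cite{pei} suggests that the exponents persist for $N^{-1}\ll x\ll N^{-1/2}$. We have not proved this; our method would need a quantitative form of Proposition \ref{AL}. We also leave open whether the series of Theorem \ref{diverge} is Borel summable to $\langle q\rangle_y$.

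\end{document}
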